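\documentclass[10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,esint,enumerate}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact recovery in elastic image registration]{Exact Recovery in Mass-Preserving Elastic Image Registration: Rough Textures and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when linear elastic registration with exact mass preservation returns the deformation that generated the data. This deformation is not assumed to be an elastic equilibrium. In every dimension $d\ge2$ we prove that, if the template is rough of order $H\le 1/2$ in a quantitative sense, every deformation close to the identity in $C^{1,H/(1-H)}$ is the unique global minimizer in $H^1$. Fractional Brownian textures satisfy the hypothesis almost surely, and for them both exponents are sharp. For such textures in the plane with $H<1/2$, every smooth deformation, however large, is recovered at sufficiently high contrast. For piecewise smooth templates with disjoint smooth closed edges and small smooth deformations, there is a unique minimizer. It generically differs from the true deformation, but it maps each region exactly onto its counterpart.
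\end{abstract}

\maketitle

\section{Introduction}
Two images of an organ are registered in order to learn where each piece of tissue has moved. A perfect match of intensities does not guarantee this, because many transformations can produce the same match. The basic question about a registration model is therefore whether the transformation it selects is the one that took place.

We study this question for the model of Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse \cite{W}. The reference and the template are mass densities $\rho_R$ and $\rho_T$ on a domain $\Omega\subset\R^d$. Among the maps $\phi=id+u$ that fix the boundary and satisfy
\begin{equation}\label{mp}
 \det(\nabla\phi)\,\rho_T\circ\phi=\rho_R ,
\end{equation}
one minimizes the linear elastic energy
\[
 \S(u)=\int_\Omega \frac\mu4\,|\nabla u+\nabla u^\top|^2+\frac\lambda2(\dv u)^2\,dx .
\]
This energy replaces the transportation cost used in \cite{ZYHT}. In \cite{W} existence of a minimizer is treated for $d=2$, the problem in $H^1$ is left open for $d=3$, and recovery of a known deformation $\phi_e$ is tested numerically. As noted there, $\phi_e$ has no evident reason to be optimal. Indeed, \eqref{mp} has an infinite-dimensional family of solutions as soon as the template is H\"older continuous on some ball, and $\phi_e$ is produced by forces of which the model knows nothing.

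Much of the analysis of elastic registration concerns existence, see e.g.\ \cite{BMR,PMS}. Convergence rates such as those in \cite{KS} refer to a solution of least energy, which need not be the true one. For $d=3$ the pointwise constraint is not weakly closed in $H^1$ \cite{KRW}, and existence results at this exponent use narrower classes, such as weak limits of homeomorphisms \cite{DHM}. The work closest to our question is that of Ball and Horner \cite{BH}. They ask whether minimization returns the affine map between two affinely related images, also in the mass-conserving case. In their class of first-order energies, this can hold for all images and all affine maps only if the stored energy is a convex function of the determinant alone. In statistics, Anderes and Chatterjee \cite{AC} use the roughness of a Gaussian field to estimate a deformation through quadratic variations. We know of no earlier exact recovery theorem for general deformations under the constraint \eqref{mp}.

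We show that the answer depends on the regularity of the template.
\begin{enumerate}[(i)]
\item If the template is rough of order $H\le1/2$ (Assumption~\ref{rough}), every true deformation close to the identity in $C^{1,H/(1-H)}$ is the unique global minimizer. For fractional Brownian textures with $H<1/2$ in the plane, every smooth true deformation is the unique global minimizer once the contrast is high enough.
\item If the template is H\"older continuous of order $H>1/2$ on a single ball, a generic smooth true deformation is not even a local minimizer.
\item If the template is piecewise smooth with disjoint smooth closed edges (Assumption~\ref{edges}) and the true deformation is small and smooth, there is a unique minimizer, and it sends every region exactly to the right place. Optimal transport does not have this property.
\end{enumerate}
The results for small deformations hold in all dimensions and among all $H^1$ maps into $\overline\Omega$ that fix the boundary and satisfy \eqref{mp} almost everywhere. For these data the three-dimensional problem of \cite{W} thus has a unique solution, with no higher-order term.

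The threshold has a simple explanation. Moving away from $\phi_e$ by a distance $t$ releases elastic energy of order $t$. It also misaligns the textures by $t^H$. The constraint turns this misalignment into a change of volume, which costs energy of order $t^{2H}$. In the same way, moving off an edge forces a strain of order one in a layer of width $t$. The proofs must exclude competitors that adapt to the image in order to avoid these costs.

Section~\ref{sec:main} sets up the problem and proves the recovery theorem, and Section~\ref{sec:sharp} shows that its exponents cannot be improved. Random textures and large deformations are treated in Section~\ref{sec:random}, edges in Section~\ref{sec:edges}, and pixel grids in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains a linear regularity result.

\section{Mathematical formulation and recovery proof}\label{sec:main}
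Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $\mu>0$, $\lambda\ge0$. We write $D_\ell(y)$ for the open ball of radius $\ell$ about $y$, and $D_\ell=D_\ell(0)$. On $X_0=H^1_0(\Omega;\R^d)$, integration by parts gives $\S(u)=\frac12a(u,u)$ with
\[
 a(u,w)=\int_\Omega\sigma(u):\nabla w\,dx,\qquad \sigma(u)=\mu\nabla u+(\lambda+\mu)(\dv u)I .
\]
We put $Lu=-\dv\sigma(u)$, $\tilde\S(\phi)=\S(\phi-id)$ and
\[
 \A=\{\phi\in id+X_0:\ \phi(x)\in\overline\Omega\ \text{for a.e. }x\in\Omega\}.
\]
The template is $\rho_T=e^g$, where $g$ is a bounded Borel function on $\overline\Omega$.

A \emph{true deformation} of class $C^{1,s}$ is a map $\phi_e=id+u_e$ with $u_e\in C^{1,s}(\R^d;\R^d)$ which fixes $\partial\Omega$ pointwise, maps $\overline\Omega$ bijectively onto itself, and has $\det\nabla\phi_e>0$ on $\overline\Omega$. Other smoothness classes are defined in the same way. The reference image is
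\[
 \rho_R:=\det(\nabla\phi_e)\,\rho_T\circ\phi_e ,
\]
and the registration problem reads
\begin{equation}\label{P}
 \min\nolimits_{\phi\in\A}\ \tilde\S(\phi)\qquad\text{subject to \eqref{mp} a.e.\ in }\Omega. \tag{P}
\end{equation}
We say that $\phi_e$ is \emph{recovered} if it is the unique solution of \eqref{P}.

Our hypothesis says that a shift by approximately $z$ changes $g$ by a multiple of $|z|^H$ at a fixed fraction of the points. It requires no continuity.

\begin{ass}[Roughness of order $H\in(0,1)$]\label{rough}
There is $\theta\in(0,1)$ with the following property. If $0<|z|\le\theta$ and $D\subset\Omega$ is a ball of radius $|z|^{1-H}/\theta$, then there is a measurable set $E\subset D$ with $|E|\ge\theta|D|$ such that
\[
 |g(y')-g(y)|\ge\theta|z|^H\qquad\text{whenever } y\in E,\ y'\in\overline\Omega,\ |y'-y-z|\le\theta|z| .
\]
\end{ass}

We measure errors and violations of the constraint by
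\[
 \E(w)=\int_\Omega|\nabla w|^2+|w|^{2H}dx,\qquad
 r(\phi)=\min\Big\{1,\Big|\frac{\det(\nabla\phi)\,\rho_T\circ\phi}{\rho_R}-1\Big|\Big\},
\]
and we set $s_H=H/(1-H)$. Note that $s_H\le1$ exactly when $H\le1/2$.

\begin{Thm}\label{main}
Let $\rho_T$ satisfy Assumption~\ref{rough} with $H\le1/2$.
\begin{enumerate}[(a)]
\item There are $\eps,c>0$, depending only on $\Omega,\mu,\lambda,H,\theta$, such that every true deformation with $\|u_e\|_{C^{1,s_H}}\le\eps$ satisfies
\begin{equation}\label{growth}
 \tilde\S(\phi)-\tilde\S(\phi_e)+\|r(\phi)\|_{L^2}^2\ \ge\ c\,\E(\phi-\phi_e)
\end{equation}
for all $\phi\in\A$. In particular, $\phi_e$ is recovered.
\item Let $\phi_e$ be any true deformation of class $C^{1,s}$ with $s_H<s\le1$. There are $\eps,c>0$, depending only on $\Omega,\mu,\lambda,H,\theta,s$ and $\phi_e$, such that \eqref{growth} holds for all $\phi\in\A$ with $\|\phi-\phi_e\|_{L^1}\le\eps$.
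\end{enumerate}
\end{Thm}

The proof has three parts: 1) a displacement either has a large gradient or misaligns the texture, 2) the constraint converts misalignment into strain, 3) the resulting bound dominates the work of the unknown forces. For the first part we use the Hardy--Littlewood maximal operator $M$ and the standard inequality (cf.\ \cite{Haj})
\begin{equation}\label{max}
 \fint_{D_\ell(y_0)}|v-v(y_0)|\,dy\le C\ell\,M(|\nabla v|)(y_0).
\end{equation}
It holds for $v\in H^1(\R^d)$, almost every $y_0$ and all $\ell>0$, and follows by summing Poincar\'e's inequality over dyadic radii.

\begin{Lem}\label{pin}
Let Assumption~\ref{rough} hold, let $\psi=id+v\in\A$, and put $m=\min\{1,|g\circ\psi-g|\}$. Then
\[
 \int_\Omega|v|^{2H}dy\le C\int_\Omega|\nabla v|^2+m^2\,dy,\qquad C=C(\Omega,H,\theta).
\]
\end{Lem}
\begin{proof}
On $\{|v|>\theta\}$ we have $|v|^{2H}\le C|v|^2$, so this part of the integral is controlled by Poincar\'e's inequality. Extend $v$ and $G=|\nabla v|+m$ by zero. Since $M$ is bounded on $L^2$, it suffices to show that $|v|^H\le C\,MG$ a.e.\ on $\{0<|v|\le\theta\}$.

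Fix a point $y_0$ of this set at which \eqref{max} holds. Put $z=v(y_0)$, $t=|z|$ and $\ell=t^{1-H}/\theta$, so that $t/\ell=\theta t^H$.

If $D_\ell(y_0)\not\subset\Omega$, a fixed fraction of $D_{2\ell}(y_0)$ lies outside $\Omega$, because $\Omega$ is a bounded Lipschitz domain. There $|v-z|=t$, and \eqref{max} gives $t\le C\ell\,MG(y_0)$.

If $D_\ell(y_0)\subset\Omega$, let $E$ be the set provided by Assumption~\ref{rough}. At almost every $y\in E$ we have $|v(y)-z|>\theta t$ or $m(y)\ge\theta t^H$. One of these alternatives holds on at least half of $E$. In the first case \eqref{max} gives $\theta^2t/2\le C\ell\,MG(y_0)$. In the second, $MG(y_0)\ge\theta^2t^H/2$. Thus $t^H\le C\,MG(y_0)$ in all cases.
\end{proof}

\begin{Lem}\label{constraint}
Let Assumption~\ref{rough} hold, let $\phi\in\A$ and $w=\phi-\phi_e$. Then
\[
 \E(w)\le C\big(\S(w)+\|r(\phi)\|_{L^2}^2\big),
\]
where $C$ depends only on $\Omega,\mu,H,\theta$ and on bounds for $\nabla\phi_e$ and $(\nabla\phi_e)^{-1}$ in $\Omega$.
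\end{Lem}
\begin{proof}
Let $\psi=\phi\circ\phi_e^{-1}=id+v$, so that $v=w\circ\phi_e^{-1}$ and $\psi\in\A$. At $y=\phi_e(x)$ we have
\begin{equation}\label{conj}
 \frac{\det(\nabla\phi(x))\,\rho_T(\phi(x))}{\rho_R(x)}=\det(I+\nabla v(y))\,e^{g(\psi(y))-g(y)} .
\end{equation}
Where $|\nabla v(y)|+r(\phi)(x)$ is below a small dimensional constant, taking logarithms gives $m(y)\le C(|\nabla v(y)|+r(\phi)(x))$. Elsewhere the same bound holds because $m\le1$. Now apply Lemma~\ref{pin}, change variables, and use $\S(w)\ge\frac\mu2\|\nabla w\|_{L^2}^2$.
\end{proof}

For the third part we decompose the error according to its size.

\begin{Lem}\label{work}
Let $s_H\le s\le1$ and $\gamma=s(1-H)-H\ge0$. If $u\in C^{1,s}(\R^d;\R^d)$, $w\in X_0$ and $|w|\le T$, then
\[
 |a(u,w)|\le C\,T^\gamma\,\|u\|_{C^{1,s}}\,\E(w),\qquad C=C(d,\mu,\lambda).
\]
\end{Lem}
\begin{proof}
We may assume $\|u\|_{C^{1,s}}=1$. Take $\chi\in C_c^\infty(\{1/2<|z|<2\})$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}z)=1$ for $z\neq0$, and set $w_j=\chi(2^{-j}w)w\in X_0$. Both $w_j$ and $\nabla w_j$ vanish outside $E_j=\{2^{j-1}<|w|<2^{j+1}\}$, and $|\nabla w_j|\le C|\nabla w|$. Each point lies in at most two sets $E_j$, and $\nabla w=0$ a.e.\ on $\{w=0\}$. Hence $\sum_jw_j=w$ in $H^1$.

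Let $\sigma_\ell$ be the mollification of $\sigma(u)$ at scale $\ell$. Then $|\sigma(u)-\sigma_\ell|\le C\ell^s$ and $|\nabla\sigma_\ell|\le C\ell^{s-1}$. Integrating the smooth part by parts, we get
\[
 |a(u,w_j)|\le C\ell^s\int_{E_j}|\nabla w|+|w|/\ell\ dx .
\]
Choose $\ell=2^{j(1-H)}$. On $E_j$ we then have $\ell^s=2^{j(\gamma+H)}\le CT^\gamma|w|^H$ and $|w|/\ell\le C|w|^H$. Young's inequality and summation over $j$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $w=\phi-\phi_e$. By Lemma~\ref{constraint} there is $c>0$ with
\[
 \tilde\S(\phi)-\tilde\S(\phi_e)+\|r(\phi)\|_{L^2}^2=\S(w)+\|r(\phi)\|_{L^2}^2+a(u_e,w)\ge2c\,\E(w)+a(u_e,w).
\]
It remains to show that $|a(u_e,w)|\le c\,\E(w)$.

In case (a), $c$ is uniform for small $\eps$. Since $w$ is bounded, Lemma~\ref{work} with $\gamma=0$ gives $|a(u_e,w)|\le C\eps\,\E(w)$.

In case (b), take $\zeta\in C_c^\infty(D_2;[0,1])$ with $\zeta=1$ on $D_1$, and split $w=w'+w''$ with $w'=\zeta(w/T)w$. Now $\gamma>0$ and $\E(w')\le C\E(w)$. By Lemma~\ref{work} we can fix $T$ so small that $|a(u_e,w')|\le\frac c2\E(w)$. The gradient of $w''$ vanishes outside $F=\{|w|>T\}$, so
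\[
 |a(u_e,w'')|\le C|F|^{1/2}\|\nabla w\|_{L^2}.
\]
Fix $q>2$ with $X_0\subset L^q$. Then $|F|\le\eps/T$ and $|F|^{1/q}\le C\|\nabla w\|_{L^2}/T$. Therefore $|a(u_e,w'')|\le C_T\,\eps^{1/2-1/q}\E(w)$, which is at most $\frac c2\E(w)$ for small $\eps$.
\end{proof}

\begin{Rem}
Inequality \eqref{growth} also covers the regularized functional
\[
 \|\det(\nabla\phi)\rho_T\circ\phi-\tilde\rho_R\|_{L^2}^2+\alpha\tilde\S(\phi)
\]
with data satisfying $\|\tilde\rho_R-\rho_R\|_{L^2}\le\eta$. In case (a), let $0<\alpha\le\frac12(\inf\rho_R)^2$, and suppose that the value at $\phi\in\A$ is at most the value at $\phi_e$. The first term at $\phi$ is at least $\alpha\|r(\phi)\|_{L^2}^2-\eta^2$. Hence $\E(\phi-\phi_e)\le2\eta^2/(c\alpha)$. For exact data the regularization causes no bias.
\end{Rem}

\section{Sharpness}\label{sec:sharp}
Regularity of the template on one ball is enough to obstruct recovery.

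\begin{Thm}\label{sharp}
Let $\rho_T$ be of class $C^{0,H}$ on some ball in $\Omega$, where $0<H<1$.
\begin{enumerate}[(a)]
\item If $H>1/2$, the smooth true deformations that solve \eqref{P}, even locally in $C^1$, are nowhere dense among all smooth true deformations in the topology of $C^\infty(\overline\Omega)$.
\item If $H\le1/2$ and $0<s<s_H$, there are smooth true deformations with arbitrarily small $\|u_e\|_{C^{1,s}}$ that do not solve \eqref{P}.
\end{enumerate}
\end{Thm}

We place the centre of the ball at $0$ and fix a nonzero divergence-free field $V\in C_c^\infty(D_1;\R^d)$. The competitors are built from the following result \cite{DM}.

\begin{Prop}[Dacorogna--Moser]\label{DM}
Let $0<H<1$. Every positive function of class $C^{0,H}$ on a closed ball, with mean value one, is the Jacobian determinant of a $C^{1,H}$ diffeomorphism of that ball.
\end{Prop}

\begin{Lem}\label{flows}
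For small $\ell>0$ and $|\tau|\le1$ there are $C^1$ diffeomorphisms $\psi=\psi_{\ell,\tau}$, equal to the identity outside $D_{2\ell}$, such that $\det(\nabla\psi)\rho_T\circ\psi=\rho_T$ and
\[
 |\nabla\psi-I|\le C(|\tau|+|\ell\tau|^H),\qquad |\psi(y)-y-\ell\tau V_\ell(y/\ell)|\le C\ell|\tau|^{1+H}.
\]
Here $V_\ell$ is continuous and supported in $D_2$, and $V_\ell\to V$ uniformly as $\ell\to0$.
\end{Lem}
\begin{proof}
Proposition~\ref{DM}, followed by an affine map, gives a $C^{1,H}$ diffeomorphism $\Theta$ near $0$ with $\Theta(0)=0$, $\nabla\Theta(0)=I$ and $\det\nabla\Theta=\rho_T/\rho_T(0)$. Put $\Theta_\ell(\xi)=\Theta(\ell\xi)/\ell$, let $\Phi_\tau$ be the flow of $V$, and define
\[
 \hat\psi=\Theta_\ell^{-1}\circ\Phi_\tau\circ\Theta_\ell,\qquad \psi(y)=\ell\hat\psi(y/\ell),
\]
extended by the identity. Since $\det\nabla\Phi_\tau=1$, the chain rule shows that $\psi$ preserves $\rho_T$.

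The map $\hat\psi$ is the flow of $V_\ell=(\nabla\Theta_\ell)^{-1}V\circ\Theta_\ell$. These fields are bounded in $C^{0,H}$ and tend to $V$, which gives the second estimate. The first follows from
\[
 \nabla\hat\psi=(\nabla\Theta_\ell\circ\hat\psi)^{-1}(\nabla\Phi_\tau\circ\Theta_\ell)\nabla\Theta_\ell,
\]
because $|\hat\psi-id|\le C|\tau|$ and the H\"older seminorm of $\nabla\Theta_\ell$ is at most $C\ell^H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For smooth $\phi_e$ the map $\phi=\psi_{\ell,\tau}\circ\phi_e$ is feasible. With $w=\phi-\phi_e$ we have
\begin{equation}\label{var}
 \tilde\S(\phi)-\tilde\S(\phi_e)=\int_\Omega Lu_e\cdot w\,dx+\S(w).
\end{equation}

(a) Fix $\ell$ and put $W(y)=\ell V_\ell(y/\ell)$. Since $2H>1$, the right side of \eqref{var} equals $\tau F_\ell(\phi_e)+o(\tau)$ as $\tau\to0$, where
\[
 F_\ell(\phi_e)=\int_\Omega Lu_e\cdot W\circ\phi_e\,dx=\int_\Omega\Big(\frac{Lu_e}{\det\nabla\phi_e}\circ\phi_e^{-1}\Big)\cdot W\,dy .
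\]
Hence the open set $\{F_\ell\ne0\}$ contains no local minimizer. We show that the union of these sets over $\ell$ is dense.

Given $\phi_e$, let $b=\ell V(\phi_e/\ell)$ in $\Omega$. As $\ell\to0$ we have $\|b\|_{C^1}\le C$, $|Lb|\le C/\ell$ and $W\circ\phi_e=b+o(\ell)$, and the supports of these functions have measure $O(\ell^d)$. Differentiating the second expression for $F_\ell$ gives
\[
 \frac{d}{dt}\Big|_{t=0}F_\ell(\phi_e+tb)=\int_\Omega Lb\cdot W\circ\phi_e\,dx+O(\ell^{d+1})=a(b,b)+o(\ell^d).
\]
Since $a(b,b)\ge c\ell^d$, this derivative is positive for small $\ell$. Then $F_\ell(\phi_e+tb)\neq0$ for all small $t\ne0$.

(b) Choose $s<s'<s_H$ and put $\kappa=\ell^{s'}$, $\tau=\ell^{s_H}$ and $u_e(x)=-\kappa\ell V(x/\ell)$. As $\ell\to0$ we have $\|u_e\|_{C^{1,s}}\to0$, so $\phi_e$ is a true deformation. Since $(\ell\tau)^H=\tau$, Lemma~\ref{flows} gives $\S(w)\le C\tau^2\ell^d$ and $w=\ell\tau(V(x/\ell)+o(1))$. The right side of \eqref{var} is thus at most $\ell^d\tau(-c\kappa+C\tau)$, which is negative for small $\ell$.
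\end{proof}

\section{Random textures}\label{sec:random}
Let $B$ be the fractional Brownian field on $\R^d$ of index $H\in(0,1)$. This is the continuous centred Gaussian field with $B(0)=0$ and $\mathbb E|B(y)-B(y')|^2=|y-y'|^{2H}$. For every $y$ and $t>0$, the field $t^{-H}(B(y+t\,\cdot)-B(y))$ has the same law as $B$. Almost surely $B$ is locally H\"older continuous of every order below $H$. We consider the templates
\begin{equation}\label{tex}
 \rho_T=\exp(g_0+\beta B)
\end{equation}
with contrast $\beta>0$. The background $g_0\colon\R^d\to\R$ is bounded, Borel and piecewise Lipschitz. By this we mean that it is Lipschitz, with one constant, on all balls that avoid a fixed finite union of compact Lipschitz hypersurfaces.

\subsection{Roughness}
We use Gaussian concentration in the following form \cite[Section 4.5]{Bog}. If a continuous functional $F$ of a Gaussian field is $K$-Lipschitz along the Cameron--Martin space, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-t^2/2K^2}$.

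\begin{Prop}\label{fbm}
Almost surely, for every $g_0$ and $\beta_0>0$, the templates \eqref{tex} with $\beta\ge\beta_0$ satisfy Assumption~\ref{rough} with a common constant $\theta$.
\end{Prop}
\begin{proof}
For $1\le|e|\le2$ we have $\mathbb P(|B(e)|\ge3)\ge p_0$, with an absolute constant $p_0>0$. Choose $\eta\in(0,1/4)$ such that $\mathbb P(\sup_{D_{3\eta}}|B|>1)\le p_0/2$. For $b\in C(\overline D_3)$ define
\[
 f_e(b)=\min\Big\{1,\Big(\min_{|\xi-e|\le3\eta}|b(\xi)|-1\Big)_+\Big\}.
\]
This functional is $1$-Lipschitz in the supremum norm, and $\mathbb Ef_e(B)\ge p_0/2$. For a cube $Q$ of side $R\ge1$ put
\[
 F_{Q,e}(B)=\fint_Qf_e\big(B(y+\cdot)-B(y)\big)\,dy .
\]
Replacing $B$ by $B+h$ changes $F_{Q,e}$ by at most the supremum of the linear functionals
\[
 \Lambda(h)=\fint_Q\epsilon(y)\big(h(y+\xi(y))-h(y)\big)dy
\]
over measurable $\epsilon,\xi$ with $|\epsilon|\le1$ and $|\xi|\le3$. The covariance of two such increments of $B$, based at $y$ and $y'$, is a second difference of $\frac12|\cdot|^{2H}$. Its modulus is at most $C(1+|y-y'|)^{2H-2}$. As $2-2H<d$, we obtain $\Var\Lambda(B)\le CR^{2H-2}$. Thus $F_{Q,e}$ is $CR^{H-1}$-Lipschitz along the Cameron--Martin space, and
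\[
 \mathbb P(F_{Q,e}<p_0/4)\le2\exp(-cR^{2-2H}).
\]

Apply this to the field $2^{jH}B(2^{-j}\cdot)$, to the $O(2^{jd})$ grid cubes of side $R=2^{jH}$ that meet $2^j\Omega$, and to all $e$ in a finite $\eta$-net of $\{1\le|e|\le2\}$. By the Borel--Cantelli lemma, the following holds almost surely for all large $j$ and all $z$ with $2^{-j}\le|z|<2^{1-j}$. In each grid cube of side $2^{-j(1-H)}$ that meets $\Omega$, a fraction at least $p_0/4$ of the points $y$ satisfy
\[
 |B(y')-B(y)|\ge2^{-jH}\ge|z|^H/2\qquad\text{whenever }|y'-y-z|\le\eta|z| .
\]
For small $\theta$, the grid cubes contained in a ball of radius $|z|^{1-H}/\theta$ fill at least half of it. Discard the points within $2|z|$ of the hypersurfaces of $g_0$, which form a fraction $O(|z|^H)$ of the ball. At the remaining good points, $|g(y')-g(y)|\ge\beta_0|z|^H/2-C|z|$. The claim follows for small $\theta$.
\end{proof}

Theorem~\ref{main}(a), together with Theorem~\ref{sharp} for H\"older exponents just below $H$, now gives the exact range of recovery.

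\begin{Cor}
Almost surely, the following holds for the templates \eqref{tex} and every $s\in(0,1]$. All true deformations in some $C^{1,s}$ neighbourhood of the identity are recovered if and only if $s\ge H/(1-H)$. If $H>1/2$, a generic smooth true deformation is not recovered.
\end{Cor}

\subsection{Large deformations}
High contrast can replace the smallness of the deformation.

\begin{Thm}\label{large}
Let $H<1/2$. Almost surely, the following holds for the templates \eqref{tex}, every $g_0$, and every true deformation $\phi_e$ of class $C^{1,s}$ with $s_H<s\le1$.
\begin{enumerate}[(a)]
\item If $d=2$, then $\phi_e$ is recovered for all sufficiently large $\beta$.
\item Let $d\ge3$ and $0<\delta\le\min_{\overline\Omega}\det\nabla\phi_e$. For all sufficiently large $\beta$, $\phi_e$ is the unique minimizer among the feasible maps that are injective outside a null set and satisfy $\det\nabla\phi\ge\delta$.
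\end{enumerate}
\end{Thm}

The lower bound in (b) is the continuous form of the `diffeomorphic test' in \cite{W}. The proof needs a rigidity property of $B$, which rests on the idea of local nondeterminism \cite{Pitt}. We use two standard facts about Sobolev maps \cite{EG}. They agree with $C^1$ maps outside sets of arbitrarily small measure. By the area formula, the preimage of a null set meets $\{\det\nabla\psi\ne0\}$ in a null set.

\begin{Lem}\label{rigid}
Almost surely, every $\psi\in H^1(\Omega;\R^d)$ satisfies $\psi(y)=y$ at almost every point where $B(\psi(y))=B(y)$ and $\det\nabla\psi(y)\ne0$.
\end{Lem}
\begin{proof}
Fix $\chi\in C_c^\infty(\{1/2<|\xi|<1\})$ with $\int\chi=0$ and $\int\chi^2=1$. For a matrix $A$ put
\[
 W_j(y,A)=2^{jH}\!\int B(y+2^{-j}A\xi)\chi(\xi)\,d\xi,\qquad O_j(y)=2^{jH}\max_{|\xi|\le2^{-j}}|B(y+\xi)-B(y)| .
\]

\emph{Step 1.} We claim that for each fixed $y$, almost surely,
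\begin{gather}
 \sup_n\frac1n\sum_{j=1}^nO_j(y)<\infty,\label{P1}\\
 \liminf_{n\to\infty}\frac1n\sum_{j=n+1}^{2n}|W_j(y,I)-W_j(y',A)|>0\quad\text{for all }y'\ne y\text{ and all }A.\label{P2}
\end{gather}
The sequence $O_j(y)$ is stationary and integrable, so \eqref{P1} follows from Birkhoff's theorem.

For \eqref{P2}, restrict $(y',A)$ to a compact set on which $y'\neq y$, and write $Z_j=W_j(y,I)-W_j(y',A)$. Then $Z_j=\int B\,d\nu_j$, where $\nu_j$ is a compactly supported signed measure of total mass zero. For any such measure $\nu$, the spectral representation of $B$ gives $\Var\int B\,d\nu=c\int|\hat\nu(\xi)|^2|\xi|^{-d-2H}d\xi$. Hence
\[
 \Big|\int h\,d\nu\Big|^2\le C\|h\|^2_{\dot H^{H+d/2}}\Var\int B\,d\nu\qquad\text{for }h\in C_c^\infty(\R^d).
\]
The functions $h_i=2^{-iH}\chi(2^i(\cdot-y))$ all have the same norm in $\dot H^{H+d/2}$. For large $n$ and $i,j>n$, inspection of the supports gives $\int h_i\,d\nu_j=\delta_{ij}$. Therefore $\Var(Z_i+\sum_{j\ne i}c_jZ_j)\ge c$ for all coefficients $c_j$. All conditional variances of the Gaussian vector $(Z_{n+1},\dots,Z_{2n})$ are thus bounded below, and its density is at most $C^n$. It follows that
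\[
 \mathbb P\Big(\sum_{j=n+1}^{2n}|Z_j|\le\eps n\Big)\le C^n\frac{(2\eps n)^n}{n!}\le(C'\eps)^n .
\]
Take a $2^{-5n}$-net of the compact set with at most $C2^{5n(d+d^2)}$ points. For small $\eps$, the Borel--Cantelli lemma gives $\sum|Z_j|>\eps n$ on the whole net for all large $n$. Since $B$ is locally $C^{0,H/2}$, moving to the nearest point of the net changes each $Z_j$ by $O(2^{2nH-5nH/2})=o(1)$. An exhaustion by compact sets proves \eqref{P2}.

By Fubini's theorem, almost surely \eqref{P1} and \eqref{P2} hold for all $y$ in a set $Y$ of full measure.

\emph{Step 2.} Suppose the conclusion fails for some $\psi$. After replacing $\psi$ by a $C^1$ map, there is a set $E$ of positive measure on which $B\circ\psi=B$, $\det\nabla\psi\ne0$ and $\psi(y)\ne y$. Choose a density point $y\in E\cap Y$ with $y'=\psi(y)\in Y$, and put $A=\nabla\psi(y)$.

The maps $\xi\mapsto2^j(\psi(y+2^{-j}\xi)-y')$ converge in $C^1(\overline D_1)$ to the invertible map $A$. The images of the measure $\chi\,d\xi$ under these maps therefore converge in total variation to its image under $A$. Moreover, $B(y')=B(y)$, and the set of $\xi\in D_1$ with $y+2^{-j}\xi\notin E$ has measure $o(1)$. Choosing an integer $k$ with $2^k>|A|$, we obtain
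\[
 |W_j(y,I)-W_j(y',A)|\le o(1)\,\big(O_j(y)+O_{j-k}(y')\big)\qquad(j\to\infty).
\]
In view of \eqref{P1} at $y$ and $y'$, this contradicts \eqref{P2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Otherwise there are $\beta_n\to\infty$ and competitors $\phi_n\ne\phi_e$ with $\tilde\S(\phi_n)\le\tilde\S(\phi_e)$. By Proposition~\ref{fbm}, the radius $\eps$ in Theorem~\ref{main}(b) is uniform for $\beta\ge1$. Hence $\|\phi_n-\phi_e\|_{L^1}>\eps$. Along a subsequence, $\psi_n=\phi_n\circ\phi_e^{-1}$ converges weakly in $H^1$ and a.e.\ to some $\psi\in\A$ with $\psi\ne id$. By \eqref{conj},
\begin{equation}\label{Jn}
 J_n:=\det\nabla\psi_n=\exp\big(g_0-g_0\circ\psi_n+\beta_n(B-B\circ\psi_n)\big).
\end{equation}

(a) M\"uller's theorem \cite{Mu} states that nonnegative Jacobians of a weakly convergent sequence in $W^{1,d}$ converge weakly in $L^1_{loc}$ to the Jacobian of the limit. Extending the maps by the identity, we get $J_n\rightharpoonup J=\det\nabla\psi$ in $L^1(\Omega)$. On $\{B\circ\psi<B\}$ we have $J_n\to\infty$ a.e., so this set is null by Fatou's lemma. On $\{B\circ\psi>B\}$ we have $J_n\to0$ a.e., so $J=0$ there. By Lemma~\ref{rigid}, $\psi=id$ and hence $J=1$ almost everywhere on $\{J\ne0\}$. The boundary condition gives $\int_\Omega J=|\Omega|$. Thus $\{J\neq0\}$ has full measure and $\psi=id$, a contradiction.

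(b) Here $\delta'\le J_n\le|\nabla\psi_n|^d$ for some $\delta'>0$. So $\log J_n$ is bounded in $L^1$, and \eqref{Jn} gives $B\circ\psi=B$ a.e. Injectivity and the area formula give $|\psi_n^{-1}(U)|\le|U|/\delta'$ for open sets $U$, and this bound passes to $\psi$ by Fatou's lemma. Hence preimages of null sets under $\psi$ are null. After removal of a null set, $\{\det\nabla\psi=0\}$ has a null image, so it is itself null. Lemma~\ref{rigid} again gives $\psi=id$.
\end{proof}

\section{Images with edges}\label{sec:edges}
For a piecewise smooth template, Theorem~\ref{sharp}(a) excludes recovery of a generic deformation. We now show that the position of the regions is nevertheless found without error.

\begin{ass}\label{edges}
The boundary $\partial\Omega$ is smooth, and $\Gamma\subset\Omega$ is a compact smooth hypersurface without boundary, possibly disconnected. On each component $\Omega_i$ of $\Omega\setminus\Gamma$, the template agrees with a positive function $\rho_i\in C^\infty(\R^d)$. For $i\neq j$ we have $\rho_i\ne\rho_j$ at every point of $\partial\Omega_i\cap\partial\Omega_j$.
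\end{ass}

\begin{Thm}\label{thm:edges}
Let Assumption~\ref{edges} hold and let $k>d/2$ be an integer. There is $\eps>0$ such that, for every true deformation with $\|u_e\|_{C^{k+1}}\le\eps$, problem \eqref{P} has exactly one solution $\phi_0$. It is a bi-Lipschitz homeomorphism of $\overline\Omega$, and
\[
 \phi_0^{-1}(\Omega_i)=\phi_e^{-1}(\Omega_i)\qquad\text{for every }i .
\]
\end{Thm}

We first impose the matching of edges as an extra constraint and find a critical point. We then show that no competitor gains by violating this constraint. Certifying a solution from the implicit function theorem as a global minimizer is an idea of Zhang \cite{Zh}; see \cite{SS} for related criteria. The additional point here is the trace estimate \eqref{trace}, which controls the multiplier on the edges.

Write $\phi=(id+v)\circ\phi_e$. By \eqref{conj}, $\phi$ is feasible exactly when $\psi=id+v\in\A$ satisfies
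\begin{equation}\label{self}
 \det(\nabla\psi)\,\rho_T\circ\psi=\rho_T\quad\text{a.e.}
\end{equation}
After a change of variables,
\[
 \tilde\S(\phi)-\tilde\S(\phi_e)=I_e(v):=\int_\Omega\Sigma:\nabla v+\tfrac12\,\mathbb A\nabla v:\nabla v\,dy .
\]
The coefficients are smooth functions of $\nabla\phi_e\circ\phi_e^{-1}$. As $\eps\to0$, the pair $(\Sigma,\mathbb A)$ tends to $(0,\mathbb A_0)$ in $C^k(\overline\Omega)$, where $\mathbb A_0$ is the tensor of the form $a$.

Each component of $\Gamma$ separates $\R^d$. Hence there is a bounded smooth function $\omega$ with bounded derivatives such that $\Gamma=\{\omega=0\}$ and $n=\nabla\omega$ is a unit normal on $\Gamma$. Define
\[
 K(v)=\rho_i(y+v)\det(I+\nabla v)-\rho_i(y)\qquad\text{on }\Omega_i .
\]
Let $\HH^j$ denote the functions that belong to $H^j(\Omega_i)$ for every $i$, and let $\Pi$ subtract the mean value on each $\Omega_i$. Let $\mathcal F$ be the space of functionals $\zeta\mapsto\int_\Omega f\cdot\zeta+\int_\Gamma f_\Gamma\cdot\zeta$ on $X_0$ with $f\in\HH^{k-1}$ and $f_\Gamma\in H^{k-1/2}(\Gamma)$. Put
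\[
 \mathcal X=(X_0\cap\HH^{k+1})\times\Pi\HH^k\times H^{k-1/2}(\Gamma),\qquad
 \mathcal Y=\mathcal F\times\Pi\HH^k\times H^{k+1/2}(\Gamma).
\]

\begin{Lem}\label{crit}
For small $\eps$ there is $(v_0,p,q)\in\mathcal X$ such that $\psi_0=id+v_0$ is a bi-Lipschitz homeomorphism of $\overline\Omega$, $\psi_0(\Omega_i)=\Omega_i$ for all $i$, $K(v_0)=0$, and
\begin{equation}\label{EL}
 I_e'(v_0)\zeta+\int_\Omega p\,K'(v_0)\zeta+\int_\Gamma q\,\nabla\omega(\psi_0)\cdot\zeta=0\qquad\text{for all }\zeta\in X_0 .
\end{equation}
Moreover, $\|v_0\|_{W^{1,\infty}}+\|p\|_{L^\infty}+\|q\|_{L^\infty}\to0$ as $\eps\to0$.
\end{Lem}
\begin{proof}
Consider \eqref{EL} together with the equations $\Pi K(v_0)=0$ in $\Omega$ and $\omega\circ\psi_0=0$ on $\Gamma$. Since $k>d/2$, the spaces $\HH^k$ and $H^{k\pm1/2}(\Gamma)$ are algebras that embed in $L^\infty$. For $G\in\HH^k$, the functional $\zeta\mapsto\int G:\nabla\zeta$ lies in $\mathcal F$, by integration by parts on each $\Omega_i$. The three left sides therefore define a $C^1$ map into $\mathcal Y$ of $(v_0,p,q)\in\mathcal X$ and of the parameters $(\Sigma,\mathbb A)\in C^k$.

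This map vanishes at the origin for the parameters $(0,\mathbb A_0)$. Its derivative there is the operator $\mathcal L$ of Appendix~\ref{app}, which is an isomorphism by Lemma~\ref{lin}. The implicit function theorem provides a solution that tends to $0$ in $\mathcal X$ as $\eps\to0$.

Extended by zero, $v_0$ has a small Lipschitz constant. So $\psi_0$ is a bi-Lipschitz homeomorphism of $\R^d$ that preserves $\overline\Omega$. It maps each component of $\Gamma$ into itself, and onto itself by compactness and invariance of domain. Hence it permutes the $\Omega_i$. Being close to the identity, it preserves each of them. A change of variables now gives $\int_{\Omega_i}K(v_0)=0$, so $K(v_0)=\Pi K(v_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}]
By Lemma~\ref{crit}, $\phi_0=\psi_0\circ\phi_e$ is feasible and matches the regions. Let $\psi=\psi_0+\zeta\in\A$ be any solution of \eqref{self}, and put $Z=|\zeta|+|\nabla\zeta|$. Since $\det\nabla\psi\ne0$, we have $\psi(y)\notin\Gamma\cup\partial\Omega$ for almost every $y$. The constants below do not depend on $\psi$ or on the small parameter $\eps$.

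By Assumption~\ref{edges} and compactness, the ratio of the values of $\rho_T$ at two nearby points of different regions stays away from $1$. By \eqref{self}, the ratio $\rho_T(\psi(y))/\rho_T(y)$ is close to $1$ wherever $\nabla\psi(y)$ is close to $I$. Hence there is $\eps_0>0$ such that
\begin{equation}\label{same}
 \psi(y)\in\Omega_i\qquad\text{for a.e. }y\in\Omega_i\text{ with }Z(y)\le\eps_0 .
\end{equation}
At these points $K(v_0+\zeta)=0=K(v_0)$, so Taylor's formula gives $|K'(v_0)\zeta|\le CZ^2$. Where $Z>\eps_0$, we have $|K'(v_0)\zeta|\le CZ\le CZ^2/\eps_0$. Thus
\begin{equation}\label{bulk}
 \int_\Omega|K'(v_0)\zeta|\le C\|\nabla\zeta\|_{L^2}^2 .
\end{equation}

Next consider a region $\Omega_i$ on which $\omega<0$. By \eqref{same}, the function $f=(\omega\circ\psi)_+\in H^1(\Omega_i)$ vanishes a.e.\ on $\{Z\le\eps_0\}$, and hence so does its gradient. Elsewhere $f+|\nabla f|\le C(1+Z)\le CZ^2$. The trace inequality in $W^{1,1}(\Omega_i)$ gives
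\[
 \int_{\partial\Omega_i}(\omega\circ\psi)_+\le C\int_\Omega Z^2 .
\]
The regions with $\omega>0$ control $(\omega\circ\psi)_-$ in the same way, and every point of $\Gamma$ borders a region of each sign. On $\Gamma$ we have $\omega\circ\psi_0=0$, so $|\nabla\omega(\psi_0)\cdot\zeta|\le|\omega\circ\psi|+C|\zeta|^2$. Therefore
\begin{equation}\label{trace}
 \int_\Gamma|\nabla\omega(\psi_0)\cdot\zeta|\le C\|\nabla\zeta\|_{L^2}^2 .
\end{equation}

Since $I_e$ is quadratic, \eqref{EL}, \eqref{bulk} and \eqref{trace} yield
\[
 I_e(v_0+\zeta)-I_e(v_0)\ge\Big(\frac\mu4-C\|p\|_{L^\infty}-C\|q\|_{L^\infty}\Big)\|\nabla\zeta\|_{L^2}^2 .
\]
For small $\eps$ this is positive unless $\zeta=0$.
\end{proof}

\begin{Rem}
The $L^2$ optimal transport map behaves differently. Let $\rho_T$ be constant on each $\Omega_i$, and let $\phi_e$ preserve volume. Then a transport map that matches the regions preserves Lebesgue measure on $\Omega$. By Brenier's theorem \cite{Br}, the optimal map is the gradient of a convex function, and the only such map that preserves Lebesgue measure on $\Omega$ is the identity. So optimal transport matches the regions only if they have not moved.
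\end{Rem}

\section{Discretization}\label{sec:disc}
An interpolated digital image is smooth below the pixel size, so it is natural to ask what remains of Theorem~\ref{main} on a grid. We use the cell volume constraint of \cite{W}, with nodal instead of staggered unknowns and with a tolerance.

Let $\Omega$ be a box divided into cubes $Q$ of side $h\le1$ with centres $x_Q$. Let $\A_h\subset\A$ consist of the continuous piecewise multilinear maps. Given a continuous image model $\rho_T^h$, put
\begin{gather*}
 c^h(\phi)(Q)=\rho_T^h(\phi(x_Q))\fint_Q\det\nabla\phi\,dx-\rho_R(x_Q),\\
 \tau_h=h^H+\sup|\rho_T^h-\rho_T|+\sup_{|y-y'|\le h}|\rho_T(y)-\rho_T(y')| .
\end{gather*}

\begin{Thm}\label{thm:disc}
Let $\rho_T$ satisfy Assumption~\ref{rough} with $H\le1/2$. There are $\eps,C>0$, independent of $h$, with the following property. If $\|u_e\|_{C^{1,s_H}}\le\eps$ and $\tau\ge C\tau_h$, then $\tilde\S$ attains its minimum on $\{\phi\in\A_h:\|c^h(\phi)\|_\infty\le\tau\}$, and every minimizer $\phi^h$ satisfies $\E(\phi^h-\phi_e)\le C\tau^2$.
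\end{Thm}
\begin{proof}
The nodal interpolant $\phi_e^h$ of $\phi_e$ lies in $\A_h$, because $\Omega$ is convex. Since $s_H\ge H$, we have $|\phi_e^h-\phi_e|\le Ch$ and $|\nabla\phi_e^h-\nabla\phi_e|\le Ch^H$. Hence $\|c^h(\phi_e^h)\|_\infty\le C\tau_h$. The feasible set is thus nonempty and compact. By Lemma~\ref{work},
\[
 \tilde\S(\phi^h)-\tilde\S(\phi_e)\le\tilde\S(\phi^h_e)-\tilde\S(\phi_e)\le C\,\E(\phi_e^h-\phi_e)\le C\tau^2 .
\]
Let $w=\phi^h-\phi_e$ and $e_Q=\sup_Q|\nabla w|$. As $\nabla\phi^h-\nabla\phi_e(x_Q)$ is a polynomial of bounded degree on $Q$, we have $e_Q^2\le C\fint_Q|\nabla w|^2+Ch^{2H}$.

If $e_Q\le1$, then $\phi^h$ oscillates on $Q$ by at most $Ch$, and $\det\nabla\phi^h$ by at most $C(e_Q+h^H)$. The discrete constraint then gives $r(\phi^h)\le C(e_Q+\tau)$ on $Q$. If $e_Q>1$, the same bound is trivial. Hence $\|r(\phi^h)\|_{L^2}^2\le C(\S(w)+\tau^2)$. Lemmas~\ref{constraint} and~\ref{work} now give
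\[
 \E(w)\le C(\S(w)+\tau^2)\le C(\tau^2+|a(u_e,w)|)\le C\tau^2+C\eps\,\E(w).
\]
For small $\eps$ the last term can be absorbed.
\end{proof}

For the textures \eqref{tex} with Lipschitz $g_0$ and multilinearly interpolated pixel values, $\tau_h=O(h^{H'})$ for every $H'<H$. Take $\tau=C\tau_h$. By Chebyshev's inequality, for each $\gamma<1$ the registration error exceeds $h^\gamma$ only on a set whose measure tends to zero with $h$.

\section{Conclusion}\label{sec:concl}
For small deformations, the elastic model with exact mass preservation finds the entire true deformation when the template is rough of order $H\le1/2$, and it finds the true position of every region when the template has smooth separated edges. Both statements concern the unique global minimizer and hold in three dimensions. H\"older regularity above $1/2$ on a single ball destroys full recovery for generic deformations. In the plane, fractional Brownian textures with $H<1/2$ and high enough contrast also give recovery of large smooth deformations. We have not treated edges with junctions, existence in three dimensions for arbitrary data, or the convergence of an iterative solver to the global minimizer.

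\appendix
\section{The linearized interface problem}\label{app}
We keep the notation of Section~\ref{sec:edges}. Divergences involving $\rho_T$ are taken separately on each $\Omega_i$. Define
\[
 \mathcal L(v,p,q)=\Big(\zeta\mapsto a(v,\zeta)+\int_\Omega p\dv(\rho_T\zeta)+\int_\Gamma q\,n\cdot\zeta,\quad\Pi\dv(\rho_Tv),\quad n\cdot v|_\Gamma\Big).
\]
We use two classical facts on a smooth bounded domain \cite[Chapter IV]{BF}. First, the divergence maps $H_0^1$ onto the $L^2$ functions of mean zero. Second, let $j\ge1$ and $(v,P)\in H^1\times L^2$. If $-\mu\Delta v+\nabla P\in H^{j-1}$, $\dv v\in H^j$ and the trace of $v$ lies in $H^{j+1/2}$, then $(v,P)\in H^{j+1}\times H^j$.

\begin{Lem}\label{lin}
The operator $\mathcal L\colon\mathcal X\to\mathcal Y$ is an isomorphism.
\end{Lem}
\begin{proof}
\emph{Weak solutions.} The map $v\mapsto(\Pi\dv(\rho_Tv),n\cdot v)$ sends $X_0$ onto $\Pi\HH^0\times H^{1/2}(\Gamma)$. Indeed, one first chooses $v$ with the required normal trace, and then corrects the divergence by fields $\rho_i^{-1}b_i$ with $b_i\in H_0^1(\Omega_i)$. Since $a$ is coercive, the saddle point operator $\mathcal L$ is an isomorphism from $\mathcal X_0=X_0\times\Pi\HH^0\times H^{-1/2}(\Gamma)$ onto its dual. By the open mapping theorem, it remains to show that data $((f,f_\Gamma),h,h_\Gamma)\in\mathcal Y$ give a solution in $\mathcal X$.

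\emph{Regularity on $\Gamma$.} Let $Y\in C_c^\infty(\Omega;\R^d)$ be tangent to $\Gamma$. Its flow $\Phi_t$ preserves each $\Omega_i$. Apply the automorphism
\[
 (v,p,q)\mapsto\big(v\circ\Phi_t,\ \det(\nabla\Phi_t)\,p\circ\Phi_t,\ q\circ\Phi_t\big)
\]
of $\mathcal X_0$ to the solution and to the test functions, and change variables. The transformed operator depends smoothly on $t$ in the operator norm, because its coefficients are smooth in $t$, uniformly on each $\overline\Omega_i$. The transformed data are $f\circ\Phi_t$, $f_\Gamma\circ\Phi_t$, $h\circ\Phi_t$ and $h_\Gamma\circ\Phi_t$, up to smooth Jacobian factors. They are $C^k$ in $t$ with values in $H^{-1}(\Omega)$, $H^{-1/2}(\Gamma)$, $L^2(\Omega)$ and $H^{1/2}(\Gamma)$, respectively. Hence the transformed solution is $C^k$ in $t$ with values in $\mathcal X_0$.

Differentiation at $t=0$ gives $\partial_Y^jv|_\Gamma\in H^{1/2}(\Gamma)$ and $\partial_Y^jq\in H^{-1/2}(\Gamma)$ for $j\le k$. By polarization, every tangential derivative of order $j$ is a linear combination of such powers, up to terms of lower order. Thus $v|_\Gamma\in H^{k+1/2}(\Gamma)$ and $q\in H^{k-1/2}(\Gamma)$.

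\emph{Regularity in the regions.} On $\Omega_i$ put $P=-\rho_ip-(\lambda+\mu)\dv v$. Then, with a constant $c_i$,
\[
 -\mu\Delta v+\nabla P=f-p\nabla\rho_i,\qquad \dv v=(h+c_i-v\cdot\nabla\rho_i)/\rho_i .
\]
If $(v,p)\in H^j\times H^{j-1}$ on $\Omega_i$ with $1\le j\le k$, the second fact above gives $(v,P)\in H^{j+1}\times H^j$, and hence $p\in H^j$. Induction on $j$ completes the proof.
\end{proof}

\end{document}
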